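# A Sharp Noise Threshold for the Universality of Compositional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Kernel Network (NKN) and the Automatic Statistician build Gaussian process kernels from sums and products of RBF, rational quadratic, periodic and linear primitives. We determine exactly which regression models these kernels can approximate. In one dimension, every continuous covariance can be approximated when the signal-to-noise ratio is at most 2, and this number cannot be raised. Beyond it, the answer is governed by the Laguerre–Pólya class of entire functions. A covariance $f(x)f(x')$ needs no noise if $f$ belongs to this class, and needs noise variance exactly $f^2/2$ otherwise. We give the full characterization in every dimension. It rests on a sharp inequality: a weak limit of real-rooted polynomials either belongs to the Laguerre–Pólya class or retains at most two thirds of their energy.

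## 1. Introduction

A Gaussian process (GP) can only discover structure that its kernel is able to express. Methods that learn the kernel are therefore judged partly by the set of kernels they can reach.

One successful approach composes a few interpretable primitives. Duvenaud et al. (2013) and Lloyd et al. (2014) searched over sums and products of such primitives. Sun et al. (2018) arranged the same operations into a differentiable network, the NKN, and proved a universality theorem for stationary kernels. That theorem uses complex exponentials as primitives. Their experiments use RBF, RQ, PER and LIN instead, and include non-stationary data such as airline traffic. This leaves a basic question: *which models can the network approximate with these four primitives?*

In this paper, we answer this question with a necessary and sufficient condition. Since data reveal only the sum of signal and noise, we ask which pairs of a covariance and a noise level are limits of NKN models. In one dimension, the network is universal precisely when the noise variance is at least half the signal variance.

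The reason lies in the linear kernel. A product of linear kernels has the form $p(x)p(x')$, where the polynomial $p$ has only real zeros. The function $1+x^2$ is not a uniform limit of such polynomials, but
$$2(x\cos Mx+\sin Mx)^2$$
is one. For large $M$, this function is $1+x^2$ plus a fast oscillation of local variance $\frac12(1+x^2)^2$. Averaged over $M$, the oscillation becomes white noise. So the network can express the trend by accounting for part of the observation noise. We show that this device works for every covariance, and that no construction is cheaper, whatever its width or depth.

## 2. Background

### 2.1. Gaussian Process Regression

Let $I=[0,1]$ and $\mathcal X=I^d$, and let $|\cdot|$ denote Lebesgue measure. A regression model is a pair $(K,\sigma^2)$, consisting of a continuous real kernel $K$ on $\mathcal X$ and a continuous noise variance $\sigma^2(x)\ge0$. At inputs $x_1,\dots,x_m$, the targets are centered Gaussian with covariance
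$$\big[K(x_i,x_j)\big]_{i,j}+\operatorname{diag}\big(\sigma^2(x_i)\big).\tag{1}$$
We write $f\otimes f$ for the kernel $f(x)f(x')$.

### 2.2. Neural Kernel Networks

An NKN alternates nonnegative linear combinations with products. It computes a positive-weighted polynomial (PWP) of its primitives, and every PWP arises in this way (Sun et al., 2018, Theorem 3). An *NKN kernel* will mean any PWP, constant term allowed, of the following primitives:

- $\mathrm{LIN}(x,x')=(x_j-c)(x_j'-c)$, for any coordinate $j$ and location $c\in\mathbb R$.
- RBF, RQ and PER, with any parameters. RBF and RQ may have one lengthscale per coordinate, and PER acts on single coordinates.

The main theorem uses only that the second group is continuous, stationary, and even in each coordinate of the lag.

The location $c$ is a parameter in the Automatic Statistician. Sun et al. write LIN with $c=0$. Our impossibility results cover that case, but our constructions need $c$. Proposition 5 describes what happens without it.

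### 2.3. The Laguerre–Pólya Class

A nonzero real polynomial is *real-rooted* if it has no nonreal zeros. The Laguerre–Pólya class $\mathcal{LP}$ consists of the locally uniform limits on $\mathbb C$ of real-rooted polynomials. It is closed under products, and contains $\cos(\omega x+\theta)$ and $e^{-a(x-c)^2}$ for $a\ge0$. Its members are entire, and its nonzero members have only real zeros. We regard $\mathcal{LP}$ as a subset of $L^2(I)$ by restriction.

## 3. Limits of Neural Kernel Networks

### 3.1. Attainable Models

**Definition 1.** A model $(K,\sigma^2)$ is *attainable* if there are NKN kernels $k_n$ such that

- $k_n\to K$ in measure on $\mathcal X\times\mathcal X$, and
- $k_n(x,x)\to K(x,x)+\sigma^2(x)$ in measure on $\mathcal X$.

Equivalently, the Gram matrix of $k_n$ at $m\ge2$ independent uniform inputs converges in probability to (1). When $\sigma^2>0$, this says that the law of $m$ observations converges in total variation. An unattainable noisy model therefore stays a fixed statistical distance from every NKN, already on two observations.

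Giving the network its own noise term changes nothing, because white noise is a limit of RBF kernels with vanishing lengthscale. The exponential and polynomial activations of Sun et al. also change nothing, because they give uniform limits of PWPs.

### 3.2. Characterization

For a tuple $f=(f_1,\dots,f_d)$ of functions in the unit ball of $L^2(I)$, write
$$f(x)=\prod_j f_j(x_j),\qquad \nu(f)=\#\{j:f_j\notin\mathcal{LP}\}.$$
The following is our main result (proof in Appendices A and C).

**Theorem 1.** *A model $(K,\sigma^2)$ is attainable if and only if there is a finite Borel measure $\rho$ on such tuples for which, almost everywhere,*
$$K=\int f\otimes f\,d\rho(f),\qquad \sigma^2\ \ge\ \int\Big[\big(\tfrac32\big)^{\nu(f)}-1\Big]f^2\,d\rho(f).\tag{2}$$
*Every attainable model can be attained with LIN primitives alone.*

The integrals are Bochner integrals in $L^1$. The constant $3/2$ comes from a statement about polynomials (proof in Appendices A and B).

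**Theorem 2 (Energy gap).** *Let $p_n$ be real-rooted polynomials, let $B_n\subset I$ be measurable with $|B_n|\to1$, and put $u_n=p_n\mathbf 1_{B_n}$. Suppose that $u_n\to f$ weakly in $L^2(I)$ and that $u_n^2\,dx\to\mu$ weakly as measures on $I$. Then*
$$f\in\mathcal{LP}\qquad\text{or}\qquad \mu\ge\tfrac32 f^2\,dx.$$
*Conversely, every $f\in L^2(I)$ is such a limit, with $B_n=I$ and $\mu=\frac32f^2\,dx$.*

Nothing is assumed about the degrees of the $p_n$, or about their size outside $B_n$.

### 3.3. Universality

We now draw the consequences for universality (proofs in Appendix D).

**Corollary 3 (Noise threshold).** *Let $d=1$.*

- *Every model with $\sigma^2(x)\ge\frac12K(x,x)$ for all $x$ is attainable.*
- *For continuous $f$, the model $(f\otimes f,\sigma^2)$ is attainable if and only if $f\in\mathcal{LP}$ or $\sigma^2\ge\frac12f^2$ everywhere.*

*In particular, at a constant noise variance $\sigma^2$, all kernels with $K(x,x)\le s$ are attainable if and only if $s\le2\sigma^2$.*

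Adding the complex exponentials of Sun et al. does not move this threshold. After the real part is taken, they only multiply monomials by cosine kernels, which Corollary 4 already supplies.

**Corollary 4 (Stationary kernels).** *The restriction to $\mathcal X$ of a continuous stationary kernel is attainable at some noise level if and only if it is even in each coordinate of the lag. In that case it is a uniform limit of networks with LIN primitives alone.*

Thus, on an interval, the one non-stationary primitive suffices for all stationary kernels. For $d\ge2$, a Gaussian kernel with a non-diagonal precision matrix is unattainable at every noise level.

**Fixed locations.** The ability to move $c$ is essential. By the Lévy–Khintchine formula, the real infinitely divisible kernels on $\mathbb R$, normalized at the origin, are the functions $e^{-\psi}$ with
$$\psi(\tau)=a\tau^2+\int(1-\cos\omega\tau)\,d\Pi(\omega),\qquad a\ge0,\quad\int\min(1,\omega^2)\,d\Pi<\infty.$$

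**Proposition 5.** *Let $d=1$ and fix $c=0$. A continuous stationary kernel $k$ is a locally uniform limit of NKN kernels on $\mathbb R\times\mathbb R$ if and only if it lies in the closed convex cone generated by the kernels $e^{-\psi}$. Such kernels are nonnegative and satisfy $k(2\tau)k(0)^3\ge k(\tau)^4$.*

This excludes nonconstant cosines and all nonzero compactly supported kernels.

## 4. Related Work

Spectral mixture kernels (Wilson & Adams, 2013) are dense among stationary kernels. Lloyd et al. (2014) reparametrized PER so that their language contains them, and listed them as not expressible in the language of Duvenaud et al. (2013). Corollary 4 shows that on an interval they are nevertheless uniform limits of the earlier language. Kom Samo & Roberts (2015) and Sun et al. (2018) reached non-stationary families by adding spectral primitives. These are density results for enlarged families. We are not aware of an earlier characterization of the limits of the original one.

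In approximation theory, Korevaar & Loewner (1964) showed that uniform limits of real-rooted polynomials on an interval belong to $\mathcal{LP}$. Clunie & Kuijlaars (1994) extended this to pointwise convergence to nonzero values on a set of positive measure. The work closest to Theorem 2 is Bishop (2025). He proved that every bounded measurable function is a weak-* limit of real-rooted polynomials, at the cost of a constant factor in the supremum norm, and that this factor cannot be 1. Theorem 2 finds the exact cost in $L^2$, localizes it, and identifies the functions exempt from it.

A related line of work studies polynomials with all zeros on the unit circle. Zhang (2026) proved Baernstein's conjecture that $\|p\|_r/\|1+z^n\|_r$ is nondecreasing in $r$ for such polynomials of degree $n$. The exponents 2 and 4 give the constant $3/2$ for nonnegative trigonometric polynomials with only real zeros. We need signed means on an interval, with no control outside it, and we do not use that result. However, the one-sided frequency truncation in Lemma 8 was suggested by the Schur contraction argument of Lei & Zhang (2026).

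Finally, the obstruction in Corollary 4 is the partial-transpose symmetry of real separable states, familiar from quantum information (Caves et al., 2001).

## 5. Examples

**Brownian motion.** The Mercer eigenfunctions of $\min(x,x')$ are sines, which lie in $\mathcal{LP}$. This rough, non-stationary kernel is attainable without noise.

**Changepoints.** Lloyd et al. (2014) model a level shift by $K=s\otimes s+(1-s)\otimes(1-s)$, with $s$ a logistic sigmoid. Put $t=2s-1$, so that $K=\frac12(1\otimes1+t\otimes t)$. This model is attainable if and only if $\sigma^2\ge t^2/4$.

Sufficiency follows from (2). For necessity, the range argument of Appendix D shows that $\rho$-almost every $f$ equals $a+bt$, with $\int ab\,d\rho=0$ and $\int b^2d\rho=\frac12$. Since $t$ has poles, $f\notin\mathcal{LP}$ whenever $b\neq0$. Hence $\sigma^2\ge\frac12\int_{b\ne0}(a+bt)^2d\rho\ge t^2/4$.

**Product trends.** Let $f(x)=\prod_{j\le d}(1+x_j^2)$. The same range argument shows that $f\otimes f$ is attainable exactly when $\sigma^2\ge((3/2)^d-1)f^2$. The admissible signal-to-noise ratio decays exponentially with the dimension.

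## 6. Conclusion

We characterized the regression models that the NKN can approximate with the primitives of the Automatic Statistician. In one dimension it is universal exactly up to a signal-to-noise ratio of 2, and the threshold comes from a sharp energy gap for real-rooted polynomials. Our results concern networks of unrestricted size. They do not address approximation rates, or whether gradient-based training finds the approximating kernels.

## A. Proof for Sufficiency

The PWPs of LIN primitives are the finite sums $\sum g\otimes g$ in which each $g(x)=\prod_jp_j(x_j)$ has real-rooted factors. Let $\mathcal U$ be their uniform closure on $\mathcal X\times\mathcal X$. It is closed under sums and products, and contains $g\otimes g$ whenever all factors of $g$ lie in $\mathcal{LP}$.

**Lemma 6.** *Every continuous stationary kernel that is even in each coordinate belongs to $\mathcal U$. Hence so does every NKN kernel.*

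*Proof.* By Bochner's theorem and evenness, the kernel is an integral of $\prod_j\cos(\omega_j(x_j-x'_j))$ against a finite positive measure. It is therefore a uniform limit of finite positive combinations of these products. Each factor equals $\cos\omega_jx_j\cos\omega_jx_j'+\sin\omega_jx_j\sin\omega_jx'_j$, which lies in $\mathcal U$. ∎

The next lemma is the classical Hermite–Biehler argument.

**Lemma 7.** *Let $G$ be a polynomial whose zeros, if any, lie in the open lower half-plane. For $M>0$ and real $\theta$, the function $\Re\{e^{i\theta}G(x)e^{-iMx}\}$ belongs to $\mathcal{LP}$.*

*Proof.* The polynomial $P(z)=e^{i\theta}G(z)(1-iMz/m)^m$ is nonconstant and has all its zeros in the lower half-plane. Put $P^*(z)=\overline{P(\bar z)}$. Comparing factor by factor gives $|P|\neq|P^*|$ off the real axis. So $P+P^*$ is real-rooted. Let $m\to\infty$. ∎

**The basic construction.** Write a nonzero real polynomial as $f=r|G|^2$ on $\mathbb R$, with $r$ real-rooted and $G$ as in Lemma 7. Then
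$$h_{\theta,M}=2r\big(\Re\{e^{i\theta}Ge^{-iMx}\}\big)^2=f+r\,\Re\{e^{2i\theta}G^2e^{-2iMx}\}$$
belongs to $\mathcal{LP}$. As $M\to\infty$, the Riemann–Lebesgue lemma gives $h_{0,M}\to f$ weakly and $h_{0,M}^2dx\to\frac32f^2dx$. Density of polynomials and a diagonal argument now prove the converse part of Theorem 2.

Averaging $h_{\theta,M}\otimes h_{\theta,M}$ over $\theta\in[0,\pi]$ and $M\in(0,T]$ gives the following element of $\mathcal U$:
$$f(x)f(x')+\tfrac12r(x)r(x')\,\Re\Big\{G(x)^2\,\overline{G(x')}^{\,2}\,\frac1T\int_0^Te^{-2iM(x-x')}dM\Big\}.\tag{3}$$
Its diagonal is $\frac32f^2$. Off the diagonal, it converges boundedly to $f\otimes f$ as $T\to\infty$.

**Sufficiency in Theorem 1.** Let $\mathcal A_d$ be the closure in $L^1(\mathcal X^2)\times L^1(\mathcal X)$ of the pairs $(k,\operatorname{diag}k)$ with $k\in\mathcal U$. This is a closed convex cone, and it contains tensor products of $d$ elements of $\mathcal A_1$.

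The cone $\mathcal A_1$ contains $(f\otimes f,f^2)$ for $f\in\mathcal{LP}$. By (3) and density, it contains $(f\otimes f,\frac32f^2)$ for every $f\in L^2(I)$. Hence
$$\Big(\int f\otimes f\,d\rho,\ \int(\tfrac32)^{\nu(f)}f^2\,d\rho\Big)\in\mathcal A_d.$$
Here $\nu$ is measurable, because Theorem 2, applied to strong limits, shows that $\mathcal{LP}$ is closed in $L^2(I)$.

The cone $\mathcal A_d$ also contains $(0,v)$ for every integrable $v\ge0$. Indeed, for an isotropic Gaussian bump $g$, multiplying $g\otimes g$ by an RBF kernel of vanishing lengthscale gives $(0,g^2)$ in the limit. Positive combinations of such bumps are dense among nonnegative integrable functions.

Finally, if a continuous kernel satisfies $K=\int f\otimes f\,d\rho$, then
$$K(x,x)=\int f(x)^2d\rho\quad\text{almost everywhere.}\tag{4}$$
To see this, average over $Q\times Q$, where $Q$ is the dyadic cube of side $2^{-m}$ containing $x$. Then let $m\to\infty$, using that the dyadic averages of each $f$ converge in $L^2$.

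Thus (2) implies $(K,\operatorname{diag}K+\sigma^2)\in\mathcal A_d$, and the model is attainable with LIN primitives alone. ∎

## B. Proof for the Energy Gap

### B.1. Estimates for Real-Rooted Polynomials

For real-rooted $p$, put $\lambda(p)=|p'(i)/p(i)|$. Sums over $c$ run over the zeros of $p$, with multiplicity. Since $p'(i)/p(i)=-\sum_c(c+i)/(1+c^2)$, we have
$$\sum_c\frac1{1+c^2}\le\lambda(p),\qquad\Big|\sum_c\frac c{1+c^2}\Big|\le\lambda(p).\tag{5}$$
We use three consequences of real-rootedness.

**(E1)** $|p(z)|\le|p(i)|\exp\big(\lambda(p)(|z|+|z|^2/2)\big)$. This follows from (5) by summing
$$\log\frac{|z-c|^2}{1+c^2}\le\frac{|z|^2-2c\,\Re z}{1+c^2}.$$

**(E2)** The values of $|p'/p|$ at two points of the upper half-plane differ by a factor of at most $e^D$, where $D$ is their hyperbolic distance. For nonconstant $p$, the function $-p'/p$ maps the half-plane to itself. So the claim follows from the Schwarz–Pick lemma and $|dw|/|w|\le|dw|/\Im w$.

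**(E3)** If $\lambda(p)\le\Lambda$ and $B\subset I$ has $|B|\ge\frac12$, then $\sup_{|z|\le R}|p|\le C(\Lambda,R)\|p\|_{L^2(B)}$. By (E1), the functions $p/|p(i)|$ form a normal family whose limits are nonzero. The $L^2(B)$ norm of a nonzero entire function is bounded below over all such $B$. The claim follows by compactness.

### B.2. An Inequality at the Zeros

We use $\hat F(\omega)=\int F(x)e^{-i\omega x}dx$, and write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

**Lemma 8.** *Let $q$ be real-rooted, let $W$ be a real Schwartz function, and put $F=qW$. For $\xi>0$, define $L$ by $\hat L=\hat F\mathbf 1_{[-\xi,\xi]}$. Then*
$$\frac{\pi^2}2\sum_cL(c)^2\le\int_\xi^\infty\omega|\hat F|^2d\omega+2\pi\|qW'\|\,\|F\|.$$

*Proof.* Put $a(x)=\frac1{2\pi}\int_\xi^\infty\hat F(\omega)e^{i\omega x}d\omega$, so that $F=L+2\Re a$. At a zero $c$ of $q$ we have $F(c)=0$, and hence $|a(c)|\ge|L(c)|/2$.

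The function $F_c=F/(x-c)$ is Schwartz, and $H(\omega)=e^{i\omega c}\hat F_c(\omega)$ satisfies $iH'=e^{i\omega c}\hat F$. Therefore $a(c)=-iH(\xi)/2\pi$, and
$$\Im\int_\xi^\infty\hat F_c\,\overline{\hat F}\,d\omega=-\Re\int_\xi^\infty H\,\overline{H'}\,d\omega=\tfrac12|H(\xi)|^2=2\pi^2|a(c)|^2\ge\frac{\pi^2}{2}L(c)^2.$$
Sum over $c$, using $\sum_cF_c=q'W=F'-qW'$. The term $F'$ contributes $\int_\xi^\infty\omega|\hat F|^2d\omega$. The term $qW'$ is bounded by the Cauchy–Schwarz inequality and Plancherel's theorem. ∎

### B.3. Constant Limits

**Lemma 9.** *Let $q_n$ be real-rooted, with $q_n\to1$ weakly in $L^2(J)$ for every bounded interval $J$, and $\lambda_n=\lambda(q_n)\to\infty$. Then for every real $W\in C_c^\infty(\mathbb R)$,*
$$\liminf_n\|q_nW\|^2\ge\tfrac32\|W\|^2.$$

*Proof.* We show that the zeros have density $\lambda_n/\pi$ and that the frequencies are essentially at most $\lambda_n$. We then compare these facts through Lemma 8.

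*Step 1: density of zeros.* The functions $v_n=\lambda_n^{-1}\log|q_n|$ are harmonic in the upper half-plane. By (E2) their gradients are locally bounded, and $|\nabla v_n(i)|=1$. So every subsequence has a further subsequence converging locally uniformly to a harmonic function $v$, or to $v\equiv\pm\infty$.

Every interval contains, for large $n$, a point where $|q_n|\ge\frac12$. Also $|q_n(x+iy)|\ge|q_n(x)|$. Hence $v\ge0$.

For a bounded interval $J$ and $0<y\le1$,
$$\int_J\tfrac12\log\Big(1+\frac{y^2}{(x-c)^2}\Big)dx\le\frac{C_J\,y}{1+c^2}.$$
Indeed, the integral over $\mathbb R$ equals $\pi y$, and for distant $c$ we can use $\log(1+t)\le t$. Summing with (5), and using $\log|q_n|\le q_n^2$, gives
$$\int_Jv_n(x+iy)\,dx\le C_Jy+\lambda_n^{-1}\int_Jq_n^2=C_Jy+o(1).$$
So $v$ is a finite nonnegative harmonic function whose boundary measure vanishes. By the Herglotz representation, $v$ is a multiple of $y$, and $|\nabla v(i)|=1$ forces $v=y$.

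Thus $v_n\to y$ locally uniformly. The derivative $\partial_yv_n$, which tends to 1, is the Poisson integral of $\pi\lambda_n^{-1}\sum_c\delta_c$. By the continuity theorem for the Herglotz representation,
$$\lambda_n^{-1}\sum_c\delta_c\to\frac{dx}\pi\quad\text{vaguely on }\mathbb R.\tag{6}$$

*Step 2: frequency bound.* Let $W$ be supported in $[-b,b]$. Let $W_n$ be its convolution with $\sqrt{\lambda_n/\pi}\,e^{-\lambda_nx^2}$, and put $F_n=q_nW_n$. These functions are entire, and
$$|W_n(x+iy)|+|W_n'(x+iy)|\le C\sqrt{\lambda_n}\,\exp\big(\lambda_n[y^2-(|x|-b)_+^2]\big).$$
For large $n$ we have $|q_n(i)|\le e^{2\lambda_n}$. By (E1), there is then an $R>b$ such that
$$|F_n|+|q_nW_n'|\le C\sqrt{\lambda_n}\,e^{-\lambda_nx^2/4}\qquad(|x|\ge R,\ |y|\le1).$$
On $[-R,R]$, the functions $W_n$ and $W_n'$ converge uniformly to $W$ and $W'$. It follows that
$$\|F_n-q_nW\|\to0,\qquad F_n\to W\text{ weakly in }L^2(\mathbb R),\qquad\|q_nW_n'\|=O(1).$$

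Fix $0<y\le1$. Step 1 and the tail bound give $\int|F_n(x-iy)|\,dx\le e^{\lambda_n(y+y^2+o(1))}$. Shifting the contour yields, for $\omega>0$,
$$|\hat F_n(\omega)|\le\exp\big(-\omega y+\lambda_n(y+y^2+o(1))\big).$$
Consequently,
$$\int_{(1+2y)\lambda_n}^\infty\omega|\hat F_n|^2d\omega\to0.\tag{7}$$

*Step 3: comparison.* Fix $\xi>0$. Let $L_n$ and $L$ be the parts of $F_n$ and $W$ with frequencies in $[-\xi,\xi]$. Then $L_n\to L$ weakly. The $L_n$ are equicontinuous, so the convergence is also locally uniform. By (6),
$$\liminf_n\lambda_n^{-1}\sum_cL_n(c)^2\ge\|L\|^2/\pi.$$
Plancherel's theorem gives $\int_\xi^\infty|\hat F_n|^2d\omega=\pi\|F_n-L_n\|^2$. So Lemma 8 and (7) give
$$\frac{\pi^2}2\sum_cL_n(c)^2\le(1+2y)\lambda_n\pi\|F_n-L_n\|^2+O(1).$$
Hence $\liminf\|F_n-L_n\|^2\ge\|L\|^2/(2+4y)$. Since $\|F_n\|^2=\|L_n\|^2+\|F_n-L_n\|^2$,
$$\liminf_n\|F_n\|^2\ge\Big(1+\frac1{2+4y}\Big)\|L\|^2.$$
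Let $y\to0$ and $\xi\to\infty$. ∎

### B.4. General Limits

**Lemma 10.** *For every $\gamma>\sqrt{2/3}$ there is a $\Lambda>0$ such that every real-rooted $p$ with $\lambda(p)\ge\Lambda$ satisfies $|\int_Ip|\le\gamma\|p\|_{L^2(I)}$.*

*Proof.* Otherwise there are $p_n$ of norm 1 with $\lambda(p_n)\to\infty$ and $|\int_Ip_n|>\gamma$. Pass to a subsequence along which $p_n\to f$ and $p_n^2dx\to\mu$ weakly. Let $V$ be the density of the absolutely continuous part of $\mu$.

For almost every $x_0\in(0,1)$, Lebesgue's differentiation theorem gives two limits as $\varepsilon\to0$. The function $f(x_0+\varepsilon\,\cdot)$ tends to $f(x_0)$ in $L^1_{\rm loc}$, and the measure $\varepsilon^{-1}\mu(x_0+\varepsilon\,\cdot)$ tends vaguely to $V(x_0)\,dx$.

Fix such a point with $f(x_0)\ne0$. For each fixed $\varepsilon$, (E2) gives $\lambda(p_n(x_0+\varepsilon\,\cdot))\to\infty$. A diagonal choice of $\varepsilon_m\to0$ and $n_m\to\infty$ therefore produces polynomials $q_m=p_{n_m}(x_0+\varepsilon_m\,\cdot)/f(x_0)$ with $\lambda(q_m)\to\infty$ and
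$$q_m\,dx\to dx,\qquad q_m^2\,dx\to\frac{V(x_0)}{f(x_0)^2}\,dx\qquad\text{vaguely.}$$
The second limit bounds $q_m$ in $L^2_{\rm loc}$, so Lemma 9 applies. It gives $V(x_0)\ge\frac32f(x_0)^2$. Thus $\gamma^2\le(\int_If)^2\le\int_If^2\le\frac23$, a contradiction. ∎

**Proof of Theorem 2.** The converse was proved in Appendix A. For the direct part, suppose first that $\lambda(p_n)$ has a bounded subsequence. By (E3), a further subsequence of $p_n$ converges locally uniformly on $\mathbb C$, so $f\in\mathcal{LP}$.

Suppose now that $\lambda(p_n)\to\infty$. For a dyadic interval $J=[a,a+\ell]\subset I$, define
$$\lambda_J(p)=\lambda(p(a+\ell\,\cdot))=\ell\,\big|(p'/p)(a+i\ell)\big|.$$
By (E2), $\lambda_J(p_n)\to\infty$ for each fixed $J$. Also by (E2), passing from an interval to one of its halves decreases $\lambda_J$ by at most an absolute factor $C_0$. For fixed $p$, we have $\lambda_J(p)\to0$ as $J$ shrinks to a point where $p\ne0$.

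Fix $\gamma$ and $\Lambda$ as in Lemma 10, and consider the maximal dyadic intervals with $\lambda_J(p_n)<C_0\Lambda$. They tile $I$ up to a null set, and their maximal length tends to zero. For large $n$, each of them satisfies $\Lambda\le\lambda_J(p_n)<C_0\Lambda$.

Fix $0<\eta\le\frac12$, and call such an interval *good* if $|J\setminus B_n|\le\eta|J|$. On a good interval, (E3) gives
$$\sup_J|p_n|\le C|J|^{-1/2}\|u_n\|_{L^2(J)},$$
where $C$ depends only on $\Lambda$. Together with Lemma 10, rescaled to $J$, this yields
$$\Big|\int_Ju_n\Big|\le\gamma'|J|^{1/2}\|u_n\|_{L^2(J)},\qquad\gamma'=\gamma\sqrt{1+C^2\eta}+C\eta.$$
The remaining intervals have total length at most $|I\setminus B_n|/\eta$, which tends to zero.

Any fixed closed dyadic interval $D$ is eventually tiled by these intervals. By the Cauchy–Schwarz inequality,
$$\Big|\int_Du_n\Big|\le\gamma'|D|^{1/2}\|u_n\|_{L^2(D)}+o(1).$$
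Let $n\to\infty$, then $\eta\to0$, then $\gamma\downarrow\sqrt{2/3}$. We obtain $(\int_Df)^2\le\frac23|D|\,\mu(D)$. Lebesgue differentiation gives $\mu\ge\frac32f^2dx$. ∎

## C. Proof for Necessity

Let $(K,\sigma^2)$ be attainable, and put $V=\operatorname{diag}K+\sigma^2$. By Lemma 6, we may assume that $k_n=\sum_gg\otimes g$, a finite sum in which each $g(x)=\prod_jp_j(x_j)$ has real-rooted factors.

**Removing spikes.** Choose positive $\eta=\eta_n\to0$ such that
$$A=A_n=\{x:|k_n(x,x)-V(x)|\le\eta\}$$
satisfies $|\mathcal X\setminus A|\le\eta$. Then $\sum_g\|g\|_{L^2(A)}^2$ is bounded. By bounded convergence, $k_n\mathbf 1_{A\times A}\to K$ in $L^1$.

Put $\delta=\eta^{1/(2d)}$. For each $g$ and $j$, choose a set $B_j\subset I$ of measure $1-\delta$ and a number $t_j$ such that $|p_j|\le t_j$ on $B_j$ and $|p_j|\ge t_j$ on $I\setminus B_j$. Let $B=\prod_jB_j$, $t=\prod_jt_j$ and $\tilde g=g\mathbf 1_B$.

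The set $\prod_j(I\setminus B_j)$ has measure $\sqrt\eta$, and $|g|\ge t$ on it. So $(\sqrt\eta-\eta)t^2\le\|g\|^2_{L^2(A)}$, and therefore
$$\|g\|^2_{L^2(B\setminus A)}\le\eta t^2\le\frac{\sqrt\eta}{1-\sqrt\eta}\,\|g\|^2_{L^2(A)}.$$
Since $|\mathcal X\setminus B|\le d\delta$, it follows that, uniformly in $g$,
$$\|\tilde g-g\mathbf 1_A\|_{L^1}\le\|g\|_{L^2(B\setminus A)}+\sqrt{d\delta}\,\|g\|_{L^2(A)}=o(1)\,\|g\|_{L^2(A)}.$$
Summing over $g$ gives
$$\sum_g\tilde g\otimes\tilde g\to K\text{ in }L^1,\qquad\sum_g\tilde g^2\le V+e_n,\quad\|e_n\|_{L^1}\to0.\tag{8}$$

**Passing to the limit.** Let $Y$ be the product of the unit ball of $L^2(I)$ and the space of probability measures on $I$, both with their weak topologies. It is compact and metrizable.

Write $\tilde g=\sqrt{w_g}\prod_ju_j(x_j)$, where $u_j$ is $p_j\mathbf 1_{B_j}$ normalized in $L^2(I)$. Let $\rho_n$ be the measure on $Y^d$ that places mass $w_g$ at $(u_j,u_j^2dx)_{j\le d}$ for each $g$. By (8), the total masses are bounded. So a subsequence converges weakly to a finite measure $\rho$.

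Denote a point of $Y^d$ by $(f_j,\mu_j)_{j\le d}$. For continuous $\phi_j$, $\chi_j$ on $I$ and continuous $\phi$ on $\mathcal X$, the functions
$$\prod_j\langle f_j,\phi_j\rangle\langle f_j,\chi_j\rangle\qquad\text{and}\qquad\int\phi\,d(\mu_1\times\dots\times\mu_d)$$
are continuous on $Y^d$. Hence (8) gives
$$K=\int f\otimes f\,d\rho,\qquad V\,dx\ge\int\mu_1\times\dots\times\mu_d\,d\rho.$$

Every point in the support of $\rho$ is a limit of atoms of the $\rho_n$ along a subsequence. At such a point, weak lower semicontinuity gives $\mu_j\ge f_j^2dx$. Theorem 2 improves this to $\mu_j\ge\frac32f_j^2dx$ whenever $f_j\notin\mathcal{LP}$. Thus
$$V\ge\int(\tfrac32)^{\nu(f)}f^2\,d\rho\quad\text{almost everywhere.}$$
Subtracting (4), and retaining only the coordinates $f_j$ of $\rho$, proves (2). ∎

## D. Proofs for the Universality Statements

**The range argument.** Suppose $K=\int f\otimes f\,d\rho$, and let $\phi$ be orthogonal to the range of the integral operator of $K$. Then $\int\langle f,\phi\rangle^2d\rho=0$. Applying this to a countable dense set of such $\phi$ shows that $\rho$-almost every $f$ lies in the closure of the range.

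**Corollary 3.** For the first claim, take $\rho$ from the Mercer expansion of $K$ and use $\nu\le1$.

For the second claim, sufficiency is immediate from (2). If $K=f\otimes f$, the range argument shows that $\rho$ is carried by multiples of $f$. When $f\notin\mathcal{LP}$, no nonzero multiple belongs to $\mathcal{LP}$. So (2) and (4) give $\sigma^2\ge f^2/2$ almost everywhere, and hence everywhere by continuity.

For the last claim, take $f=\sqrt s\,(1+x^2)/2$. It has nonreal zeros, and $\max_If^2=s$. ∎

**Corollary 4.** For a product function $f$, the kernel $f\otimes f$ is unchanged when $x_j$ and $x_j'$ are exchanged. By (2) and continuity, every attainable $K$ has this symmetry. For a stationary kernel, it means evenness in the $j$-th coordinate of the lag.

Conversely, suppose the kernel is even in each coordinate for lags in $[-1,1]^d$. Averaging over coordinate reflections leaves it unchanged on $\mathcal X\times\mathcal X$, and Lemma 6 applies. ∎

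**Proposition 5.** Evaluating an NKN kernel at $(\tau,0)$ removes every monomial that contains LIN. Up to scale, RBF is $e^{-a\tau^2}$, PER is $e^{-b(1-\cos\omega\tau)}$, and RQ is a mixture of RBF kernels. The stated cone contains these kernels and is closed under products, so it contains every stationary limit.

Conversely, approximating $\Pi$ by finitely many atoms expresses $e^{-\psi}$ as a locally uniform limit of products of RBF and PER kernels.

Finally, $1-\cos2\theta\le4(1-\cos\theta)$ gives $\psi(2\tau)\le4\psi(\tau)$. Jensen's inequality then gives $k(2\tau)k(0)^3\ge k(\tau)^4$ for positive combinations of the kernels $e^{-\psi}$. This inequality and nonnegativity both pass to limits. ∎
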